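\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An Inverse Theorem for Algebraic Variety Models\\ with Low Lifted Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variety models for high-rank matrix completion assume that the data become low-rank when each column is replaced by its monomials of degree at most $d$. Unions of subspaces and low-dimensional parametric surfaces are the standard examples. We prove a converse. If a real variety has lifted rank $R$ in degree $d\ge2$, then for every integer $K\ge 2$ its points outside one affine subspace of dimension less than $R/K$ are covered by an algebraic family of affine subspaces with at most $\log_d K$ parameters, each subspace having dimension at most $\exp(O(\log^3K))$. No genericity, smoothness or irreducibility is assumed, and the number of parameters is optimal. The theorem is informative for positive-dimensional varieties whose lifted rank is nearly linear in the dimension of their span, and it does not bound the degree of the family. It follows from an analogue of Freiman's $2^n$ theorem, with quasi-polynomial bounds, for function fields of characteristic zero. As a consequence, we obtain a necessary geometric condition for lifted rank minimization to recover a full-rank irreducible model from few entries per column.
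\end{abstract}

\section{Introduction}

A low-rank matrix can often be recovered from a small fraction of its entries \cite{CR}. Ongie, Willett, Nowak and Balzano \cite{OWNB} proposed a way to do the same for full-rank matrices $\bm X\in\R^{n\times s}$ whose columns lie on an algebraic variety. Let $\phi_d$ replace each column by the list of its monomials of degree at most $d$. Given the entries in a set $\Omega$, one solves
\begin{equation}\label{eq:vmc}
\min_{\hat{\bm X}}\ \rank\phi_d(\hat{\bm X})\quad\text{such that}\quad \mathcal P_\Omega(\hat{\bm X})=\mathcal P_\Omega(\bm X).
\end{equation}

The first challenge posed in \cite{OWNB} is to characterize the varieties for which the lifted matrix $\phi_d(\bm X)$ has low rank. That paper works with two sources of examples: unions of low-dimensional subspaces, and curves and surfaces with few parameters. The two can be combined by letting a subspace move with a few parameters. To understand the reach of \eqref{eq:vmc}, one needs to know whether there are examples of any other kind.

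We show that there are none when the lifted rank is close to its minimum. An irreducible variety spanning $\R^n$ has lifted rank at least $n+1$. If its lifted rank is at most $K(n+1)$, for an integer $K\ge2$, then its points outside a hyperplane have the form
\[
\bm x=\bm u(z)+\bm U(z)\,\bm c .
\]
Here $z$ ranges over a variety of dimension at most $\log_dK$, and the number of linear coefficients $\bm c$ is at most $\exp(O(\log^3K))$. Both bounds are independent of $n$.

This paper makes three contributions. Theorem~\ref{thm:main} proves the statement above in a form valid for every real variety. Theorem~\ref{thm:field}, from which it follows, is a structure theorem for subspaces with small products in a field of characteristic zero. Corollary~\ref{cor:samp} turns the result into a constraint on the models that \eqref{eq:vmc} can recover, for any sampling pattern. The bound $\log_dK$ is optimal. We do not know whether the bound on the dimension of the subspaces can be made polynomial in $K$.

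\subsection{Related Work}

The matrix completion literature starts from a geometric model and bounds its lifted rank. This is done for unions of subspaces in \cite{OWNB}, for polynomial images in \cite{FZU}, and for varieties of given dimension and degree in \cite{LADMC}, using a theorem of Chardin \cite{Ch}. Hilbert functions of subspace arrangements are studied in \cite{De,CT}. We go in the opposite direction.

Inverse results are classical when the quadratic lifted rank is extremal for the dimension of the variety; see \cite{Zak}. The closest work to ours concerns a subspace $W\ni1$ of a function field and the span $W^2$ of its pairwise products. Bachoc, Couvreur and Z\'emor \cite{BCZ} proved $\dim W^2\ge(D+1)\dim W-\binom{D+1}2$, where $D$ is the transcendence degree of the field generated by $W$. Couvreur and Z\'emor \cite{CZ} described $W$ when $\dim W^2\le3\dim W-4$, a range in which the variety is a curve; see also \cite{TW}. For an arbitrary ratio $K=\dim W^2/\dim W$, the best structural conclusion we know in the literature is the bound $D<2K$ implied by \cite{BCZ}. Theorem~\ref{thm:field} shows that all but $\log_2K$ of these parameters can be absorbed into subspaces of bounded dimension.

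The corresponding problem for sets is well developed. Freiman's $2^n$ theorem \cite{Fr,Bi,GT} covers a set $A\subset\mathbb Z^D$ with $|A+A|\le K|A|$ by boundedly many parallel subspaces of dimension about $\log_2K$. Gowers, Green, Manners and Tao \cite{GGMT} obtained polynomial bounds with dimension $O(\log K)$. Sets correspond to spaces $W$ spanned by monomials, and we claim no improvement in that case. A valuation turns any $W$ into a set with small sumset \cite{KK,BCZ}, but a subgroup covering that set need not come from a subfield. Constructing the subfield is our main task.

Several ideas in the proof are borrowed. Lemma~\ref{lem:plun} is Lecouvey's Pl\"unnecke inequality \cite{Le}, proved by the method of Petridis \cite{Pe}. Down-closed sets are used to reach the constant $\log_2K$ in \cite{GT}. Differentiation at a general point is used to find special subvarieties and fibrations in the theory of Seshadri constants \cite{EKL,HK,AI}. That theory concerns arbitrarily high powers of a line bundle, whereas we control only a few powers of $W$. The dimension argument in Lemma~\ref{lem:linear} is familiar from zero estimates \cite{Ph}. Section~\ref{sec:walk} follows a path of weights as in the Gr\"obner walk \cite{CKM}, and Proposition~\ref{prop:bracket} was suggested by the integrability of characteristic varieties \cite{Ga}.

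\section{Variety Models with Low Lifted Rank}

\subsection{Toy example}

Consider two surfaces parametrized by $(z,c)\in\R^2$. The first is
\[
\bm x=(z,z^2,\dots,z^t,\ c,cz,\dots,cz^t)\in\R^n,\qquad n=2t+1 .
\]
Its quadratic features are the monomials $z^ic^j$ with $i\le2t$ and $j\le2$, so its lifted rank is $3n$. For fixed $z$ the point $\bm x$ traces a line, and the surface is a one-parameter family of lines.

The second has as coordinates all nonconstant monomials $z^ic^j$ with $i,j\le t$. Here $n+1=(t+1)^2$, and the lifted rank is $(2t+1)^2\approx4n$. No curve on this surface lies in a subspace of dimension less than $t$.

Both surfaces give full-rank data with two degrees of freedom per column. The ratios $3$ and $4$ nevertheless distinguish them. Our theorem implies that \emph{every} irreducible variety spanning $\R^n$ with quadratic lifted rank at most $3(n+1)$ lies, outside a hyperplane, in a one-parameter family of subspaces of bounded dimension.

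\subsection{Formulation}

A variety $V\subset\R^n$ is the real zero set of a collection of polynomials. Its \emph{lifted rank} $R_d(V)$ is the dimension of the space of functions on $V$ given by polynomials of degree at most $d$. Equivalently, it is the largest rank of $\phi_d(\bm X)$ over matrices with columns in $V$. We set $\dim\emptyset=-1$ and
\[
r(K)=\big\lfloor 2^{300(\log_2K)^3}\big\rfloor .
\]

\begin{theorem}\label{thm:main}
Let $V\subset\R^n$ be a nonempty variety and let $d,K\ge2$ be integers. There are an affine subspace $\mathcal A_0$, possibly empty, and a variety $Z\subset\R^n\times\R^{n\times r(K)}$ such that
\[
\dim\mathcal A_0+1<\frac{R_d(V)}K,\qquad \dim Z\le\log_dK,\qquad
V\subset\mathcal A_0\cup\bigcup_{(\bm u,\bm U)\in Z}(\bm u+\range\bm U).
\]
\end{theorem}

For subspaces $Y,W$ of a field, $YW$ denotes the span of all products of an element of $Y$ and an element of $W$. Powers $W^j$ are defined accordingly.

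\begin{theorem}\label{thm:field}
Let $\Bbbk\subset F$ be fields of characteristic zero, with $\Bbbk$ algebraically closed in $F$. Let $d,K\ge2$ be integers, and let $0\ne Y\subset W\subset F$ be finite-dimensional $\Bbbk$-subspaces with
\begin{equation}\label{eq:hyp}
\dim YW^{d-1}\le K\dim Y.
\end{equation}
Then there is a field $\Bbbk\subset L\subset F$ with $\trdeg_\Bbbk L\le\log_dK$ and $\dim_LLW\le r(K)$.
\end{theorem}

The basic case is $Y=W$ and $d=2$, where the hypothesis reads $\dim W^2\le K\dim W$. Theorem~\ref{thm:field} is proved in Sections~\ref{sec:rank} and \ref{sec:constr}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:field}]
For an irreducible subvariety $V'\subset V$, let $F$ be its field of rational functions and $W\subset F$ the span of $1,x_1,\dots,x_n$. An identity $f^2+g^2=0$ on $V'$ forces $f=g=0$ on $V'$, so $\R$ is algebraically closed in $F$. Call $V'$ \emph{expanding} if \eqref{eq:hyp} fails for every nonzero $Y\subset W$.

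Choose expanding subvarieties $V_1,V_2,\dots$, each not contained in the affine span of its predecessors, for as long as possible. Let $\mathcal A_0$ be the affine span of those chosen. It contains every expanding subvariety. Let $W_j$ be the space of affine functions on $V_j$, and let $Y_j\subset W_j$ consist of the restrictions of affine functions vanishing on $V_1,\dots,V_{j-1}$. Then $Y_j\neq0$ and $\sum_j\dim Y_j=\dim\mathcal A_0+1$. The elements of $Y_jW_j^{d-1}$ are restrictions of polynomials of degree at most $d$ that vanish on $V_1,\dots,V_{j-1}$. If $\mathcal A_0\ne\emptyset$, it follows that
\[
R_d(V)\ge\sum_j\dim Y_jW_j^{d-1}>K(\dim\mathcal A_0+1).
\]
If $\mathcal A_0=\emptyset$, the required bound is just $R_d(V)>0$.

Now let $V'\subset V$ be irreducible and not contained in $\mathcal A_0$. It is not expanding, so Theorem~\ref{thm:field} supplies a field $L$. Choose an $L$-basis of $LW$ consisting of $1$ and some coordinates $x_{j_1},x_{j_2},\dots$. Then
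\[
x_i=u_i+\sum_lU_{il}\,x_{j_l},\qquad u_i,U_{il}\in L .
\]
Pad $\bm U$ with zero columns. The rational map $(\bm u,\bm U)$ is defined outside a proper subvariety of $V'$, and the Zariski closure of its image has dimension at most $\trdeg L\le\log_dK$. This gives a family covering $V'$ outside that subvariety. The subvariety has finitely many irreducible components, all of smaller dimension. By induction on dimension, finitely many such families cover $V\setminus\mathcal A_0$, and we take $Z$ to be their union.
\end{proof}

\subsection{Sampling rate}

A column with $m$ observed entries reveals $M=\binom{m+d}d$ features. The heuristic count in \cite{OWNB} asks that $M$ be at least the lifted rank. This is a necessary condition, and with Theorem~\ref{thm:main} it restricts the geometry of the data.

\begin{cor}\label{cor:samp}
Let $d\ge2$, and let $V\subset\R^n$ be irreducible and not contained in a hyperplane. Suppose that the columns of $\bm X$ lie in $V$, that $\rank\phi_d(\bm X)=R_d(V)$, and that at most $m\le n$ entries of each column are observed. If $\bm X$ solves \eqref{eq:vmc}, then $M\ge n+1$. Moreover, for any integer $K\ge2$ with $M\le K(n+1)$, the points of $V$ outside some hyperplane are covered by an algebraic family of affine subspaces of dimension at most $r(K)$ with at most $\log_dK$ parameters.
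\end{cor}

\begin{proof}
Any $m$ rows of an $n\times m$ Vandermonde matrix with distinct nodes are independent. Hence every column has a completion in the range of this matrix, a subspace of lifted rank $M$. Since $\bm X$ is a minimizer, $n+1\le R_d(V)\le M$. Theorem~\ref{thm:main} now gives $\dim\mathcal A_0<n$.
\end{proof}

For example, quadratic lifting needs about $\sqrt{2n}$ entries per column on any full-rank data. If it recovers a model as in Corollary~\ref{cor:samp} from $m\le\sqrt{2Kn}-2$ entries, then at most $\log_2K$ of the model's parameters are needed to select a subspace of dimension at most $r(K)$.

\section{Rank Properties of Derivatives}\label{sec:rank}

We now work in the setting of Theorem~\ref{thm:field}. Dividing $Y$ and $W$ by a nonzero element of $W$ and shrinking $F$, we may assume that $1\in W$ and $F=\Bbbk(W)$. In particular, $\dim YW\le K\dim Y$. Put $\nu=\dim W$ and $D=\trdeg_\Bbbk F$. The case $D=0$ is trivial, so let $D\ge1$. Let $\bm w\in F^\nu$ list a basis of $W$. Derivations are always $\Bbbk$-linear and act on $F^\nu$ entrywise. They form an $F$-space of dimension $D$.

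We will find $D-\delta$ independent derivations, with $\delta\le\log_dK$, such that the iterated derivatives of $\bm w$ along them span a small space. The field $L$ will be their field of constants.

\subsection{Products and Wronskians}

\begin{lemma}\label{lem:plun}
For all $j\ge1$ we have $\dim W^j\le K^j\nu$.
\end{lemma}

\begin{proof}
Choose a nonzero $Y_0\subset W$ minimizing $\kappa=\dim Y_0W/\dim Y_0$, so that $\kappa\le K$. For finite-dimensional $S\subset F$ put $\psi(S)=\dim SW-\kappa\dim S$. Since $(S\cap S')W\subset SW\cap S'W$, we have
\[
\psi(S+S')+\psi(S\cap S')\le\psi(S)+\psi(S').
\]
For $f\in F^\times$, the function $\psi$ vanishes on $fY_0$ and is nonnegative on its subspaces. Thus $\psi(S+fY_0)\le\psi(S)$. Letting $f$ run through a basis of $W^{j-1}$ gives $\psi(Y_0W^{j-1})\le0$. By induction, $\dim W^j\le\dim Y_0W^j\le\kappa^j\dim Y_0$.
\end{proof}

The next lemma is the classical Wronskian criterion.

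\begin{lemma}\label{lem:wron}
Let $\mathcal F$ be a set of derivations and $L$ the field of elements that they annihilate. The smallest $F$-subspace $E\subset F^\nu$ containing $\bm w$ and stable under $\mathcal F$ has dimension $\dim_LLW$.
\end{lemma}

\begin{proof}
The vectors satisfying all $L$-linear relations among the entries of $\bm w$ form a stable subspace of dimension $\dim_LLW$. This subspace contains $E$. Conversely, take a basis of $E$ in reduced row echelon form. Applying an element of $\mathcal F$ to a basis vector gives a vector of $E$ that vanishes in every pivot position, and is therefore zero. So the basis has entries in $L$, and every entry of $\bm w$ is an $L$-combination of its $\dim E$ pivot entries.
\end{proof}

If $\mathcal F$ consists of all derivations, then $L=\Bbbk$ and $E=F^\nu$.

\subsection{Weights, staircases and cones}

A \emph{frame} is an $F$-basis $\partial_1,\dots,\partial_D$ of the derivations. Write $\partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_D^{\alpha_D}$ for $\alpha\in\N^D$, where $0\in\N$. A vector $\lambda\in\mathbb Q_{>0}^D$ assigns to $\alpha$ the \emph{weight} $\lambda\cdot\alpha$. We call $\lambda$ \emph{admissible} if each bracket $[\partial_i,\partial_j]$ is an $F$-combination of those $\partial_l$ with $\lambda_l<\lambda_i+\lambda_j$. The vector $\one=(1,\dots,1)$ is admissible, and so are rational convex combinations of admissible vectors.

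Fix an admissible $\lambda$. Exchanging adjacent factors and inducting on weight gives the following rule. A product of frame elements in which $\partial_i$ occurs $\alpha_i$ times equals $\partial^\alpha$ plus an $F$-combination of operators $\partial^\beta$ of smaller weight. Define
\[
E_\lambda(c)=\operatorname{span}_F\{\partial^\alpha\bm w:\lambda\cdot\alpha\le c\},\qquad h_\lambda(c)=\dim E_\lambda(c).
\]
Then $\partial_iE_\lambda(c)\subset E_\lambda(c+\lambda_i)$, and these spaces exhaust $F^\nu$.

Give the variable $\xi_i$ weight $\lambda_i$. Let $I_\lambda(W)\subset F[\xi_1,\dots,\xi_D]$ be spanned by the homogeneous polynomials $\sum p_\alpha\xi^\alpha$ for which $\sum p_\alpha\partial^\alpha\bm w$ is a combination of derivatives of smaller weight. Applying $\partial_i$ to such a relation shows that $I_\lambda(W)$ is an ideal. For a positive integer $\tau$, the \emph{cone}
\[
\Sigma_\lambda(W,\tau)\subset\bar F^D
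\]
is the common zero set, over the algebraic closure $\bar F$, of its homogeneous elements of weight at most $\tau$. It contains the origin. It is invariant under the scalings $\xi_i\mapsto t^{N\lambda_i}\xi_i$, where $N$ is a common denominator of the weights. These form a connected group, so each irreducible component is also invariant and contains the origin.

Let $\prec$ be a monomial order that compares weights first. The associated \emph{staircase} is
\[
B(W)=\big\{\alpha:\ \partial^\alpha\bm w\notin\operatorname{span}_F\{\partial^\beta\bm w:\beta\prec\alpha\}\big\}.
\]
One weight vector can have several staircases, depending on how ties are broken. A staircase has $\nu$ points, and those of weight at most $c$ index a basis of $E_\lambda(c)$. Its complement is the set of leading exponents of $I_\lambda(W)$. Hence it is \emph{down-closed}: decreasing a positive coordinate of one of its points gives another of its points.

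Let $\ell_i(B)$ be the number of points of $B$ on the $i$th coordinate axis. For $\ell_i=\ell_i(B(W))$, the monomial $\xi_i^{\ell_i}$ is the leading monomial of a homogeneous element of $I_\lambda(W)$. Passing to leading monomials preserves the dimension of a homogeneous ideal (see \cite{CLO}), so
\begin{equation}\label{eq:axes}
\dim\Sigma_\lambda(W,\tau)\le\#\{i:\lambda_i\ell_i>\tau\}.
\end{equation}
The same element is nonzero at the $i$th unit vector $\bm e_i$, so
\begin{equation}\label{eq:long}
\bm e_i\in\Sigma_\lambda(W,\tau)\quad\Longrightarrow\quad\lambda_i\ell_i>\tau .
\end{equation}
All of this applies to any nonzero finite-dimensional subspace of $F$ in place of $W$.

\begin{lemma}\label{lem:add}
For a fixed frame, admissible weight and order, we have $B(Y)\subset B(W)$. For any two nonzero finite-dimensional subspaces $S,S'\subset F$,
\[
B(S)+B(S')\subset B(SS'),\qquad \Sigma_\lambda(S,\tau)+\Sigma_\lambda(S',\tau)\subset\Sigma_\lambda(SS',\tau).
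\]
\end{lemma}

\begin{proof}
By the Leibniz rule, $f\mapsto\sum_\alpha(\partial^\alpha f)y^\alpha/\alpha!$ is a ring homomorphism $F\to F[[y_1,\dots,y_D]]$. This does not require the frame to commute. Let $\hat S$ be the $F$-span of the image of $S$, so that $\hat S\hat S'\subset\widehat{SS'}$. If $\bm s$ lists a basis of $S$, the elements of $\hat S$ are the series $\sum\varphi(\partial^\alpha\bm s)y^\alpha/\alpha!$, with $\varphi$ an $F$-linear functional. Therefore $B(S)$ is the set of $\prec$-least exponents of nonzero elements of $\hat S$. Least exponents add under multiplication, which proves the claims about staircases.

Let $G_c(S)$ consist of the weight-$c$ parts of those series in $\hat S$ having no terms of smaller weight. Then $G_c(S)G_{c'}(S')\subset G_{c+c'}(SS')$. Under the pairing for which $\xi^\alpha$ and $y^\alpha/\alpha!$ are dual bases, the weight-$c$ part of $I_\lambda(S)$ is the annihilator of $G_c(S)$. Pairing a polynomial $p$ with $\exp(\zeta\cdot y)$ gives $p(\zeta)$. Hence $\zeta\in\Sigma_\lambda(S,\tau)$ if and only if, for every $c\le\tau$, the weight-$c$ part of $\exp(\zeta\cdot y)$ lies in the $\bar F$-span of $G_c(S)$. Multiplying exponentials proves the last inclusion.
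\end{proof}

\subsection{The shape of a staircase}

For $Q\subset\{1,\dots,D\}$, let $B_Q$ be the set of points of $B$ supported in $Q$.

\begin{lemma}\label{lem:stair}
We have $D<K^3$. Every staircase $B=B(W)$ has the following properties.
\begin{enumerate}
\item[(a)] $|B\cap[0,2^p)^D|\le K^{3p}$ for every integer $p\ge1$.
\item[(b)] At most $\log_dK$ indices satisfy $\ell_i(B)\ge K^6$.
\item[(c)] Suppose $\ell_i(B)\ge K^6u_i$ for $i\in Q$, with $u_i$ positive integers. Then $B$ contains $\prod_{i\in Q}\{0,\dots,u_i\}\times S$ for some $S\subset B_{Q^c}$ with $|S|\ge|B_{Q^c}|/(2K^2)$.
\item[(d)] For the same order, $\ell_i(B(W^2))\le K^3\ell_i(B)$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:plun} and \ref{lem:add} give $|B+B|\le K^2\nu$ and $|B+B+B|\le|B(W^2)+B|\le K^3\nu$. For finite down-closed sets $A,A'$ we will use
\begin{equation}\label{eq:layer}
\ell_i(A')\,|A\cap\{\alpha_i=0\}|\le|A+A'|,
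\end{equation}
and the fact that no layer $A\cap\{\alpha_i=j\}$ is larger than the layer $j=0$.

(a) Put $C=B\cap\{0,1\}^D$. The map $(\epsilon,\alpha)\mapsto\epsilon+2\alpha$ embeds $C\times B$ in $B+B+B$, so $|C|\le K^3$. A point of $B\cap[0,2^p)^D$ is determined by its $p$ vectors of binary digits, all of which lie in $C$.

To bound $D$, note that $\bm w,\partial_1\bm w,\dots,\partial_D\bm w$ are independent, because $W$ contains $1$ and generates $F$. For $\lambda=\one$ the set $C$ therefore contains $0,\bm e_1,\dots,\bm e_D$, and $D+1\le K^3$.

(b) Suppose there are $q$ such indices, and let $A=B(Y)\subset B$. By \eqref{eq:hyp} and Lemma~\ref{lem:add}, both $A+B$ and the $d$-fold sum $A+\dots+A$ have at most $K|A|$ points. By \eqref{eq:layer}, all but a fraction $qK^{-5}\le K^{-2}$ of the points $\alpha\in A$ are positive in all $q$ coordinates. For such an $\alpha$, and any $\epsilon\in\{0,\dots,d-1\}^D$ supported in those coordinates, $d\alpha-\epsilon$ is a sum of $d$ points of $A$. To see this, write $\epsilon$ as a sum of $d$ zero-one vectors. The points $d\alpha-\epsilon$ are all distinct, so $d^q\le K/(1-K^{-2})<K+1$. As $K$ is an integer, $d^q\le K$.

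(c) By \eqref{eq:layer}, at most a fraction $K^{-4}$ of $B$ has $\alpha_i<u_i$ for a given $i\in Q$. Since $DK^{-4}\le1/2$, at least half of $B$ has $\alpha_i\ge u_i$ for all $i\in Q$. Let $S$ be the projection of these points to the coordinates in $Q^c$. The containment follows because $B$ is down-closed. The size bound follows from $\nu/2\le|B_Q||S|$ and $|B_Q||B_{Q^c}|\le|B+B|\le K^2\nu$.

(d) Apply \eqref{eq:layer} with $A=B$ and $A'=B(W^2)$, using $|B\cap\{\alpha_i=0\}|\ge\nu/\ell_i(B)$.
\end{proof}

\subsection{The shape of a cone}

We use Macaulay's bound. If forms of degree at most $t$ in $p$ variables over $\bar F$ have only the origin as a common zero, then their ideal contains every form of degree greater than $p(t-1)$. Indeed, $p$ general forms of degree $t$ in that ideal form a regular sequence, whose quotient has Hilbert series $(1+x+\dots+x^{t-1})^p$. A monomial is \emph{standard} for an ideal if it is not a leading monomial of that ideal.

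\begin{lemma}\label{lem:mac}
Let $I\subset\bar F[\xi]$ be homogeneous for positive rational weights with $\lambda_1=\dots=\lambda_q=1$. Suppose its homogeneous elements of weight at most $\tau$, together with $\xi_1,\dots,\xi_q$, have only the origin as a common zero. Then, for some order that compares weights first, every standard monomial $\xi^\alpha$ satisfies $\sum_{i>q}\lambda_i\alpha_i\le D\tau$. Consequently, the dimension $H(c)$ of the part of $\bar F[\xi]/I$ of weight at most $c$ satisfies
\[
H(Tu)\le T^qH(u+D\tau)\qquad\text{for all positive integers }T,u .
\]
\end{lemma}

\begin{proof}
Set $\xi_1,\dots,\xi_q$ to zero and substitute $\xi_i=\eta_i^{N\lambda_i}$ for $i>q$. Macaulay's bound, with $t=N\tau$, puts every monomial of weight greater than $D\tau$ in the resulting ideal of $\bar F[\eta]$. In a representation of such a monomial, keep only the terms that are monomials in the $\eta_i^{N\lambda_i}$. This shows that it lies in $I+(\xi_1,\dots,\xi_q)$.

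Break ties in weight by declaring $\alpha$ smaller when $\alpha_1+\dots+\alpha_q$ is larger, and then lexicographically. A monomial in $\xi_{q+1},\dots,\xi_D$ of weight greater than $D\tau$ is now congruent modulo $I$ to a combination of smaller monomials. This proves the first claim. For the second, replace $\alpha_i$ by $\lfloor\alpha_i/T\rfloor$ for $i\le q$. This maps the standard monomials of weight at most $Tu$ to those of weight at most $u+D\tau$, with fibers of size at most $T^q$.
\end{proof}

Given $0\le\delta\le D$, write $\xi=(\xi',\xi'')$ and $\alpha=(\alpha',\alpha'')$, where a single prime denotes the first $\delta$ coordinates.

\begin{lemma}\label{lem:linear}
Let $\lambda$ be admissible with all $\lambda_i\le1$. Suppose some staircase $B$ of $W$ for $\lambda$ satisfies $K^3\ell_i(B)\le\tau$ for all $i>\delta$. Then $\Sigma=\Sigma_\lambda(W,\tau)$ meets $\{\xi'=0\}$ only at the origin, and $\dim\Sigma\le\delta$. If $\dim\Sigma=\delta$, then $\Sigma$ is a linear subspace.
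\end{lemma}

\begin{proof}
The defining equations of $\Sigma$, together with $\xi_1,\dots,\xi_\delta$, have a power of every variable among their leading monomials. Their zero set is thus finite. It is invariant under scaling, so it is the origin. By \eqref{eq:axes} and Lemma~\ref{lem:stair}(d), $\dim\Sigma_\lambda(W^2,\tau)\le\delta$. This cone contains $\Sigma+\Sigma\supset\Sigma$.

Suppose $C$ is a component of $\Sigma$ of dimension $\delta$, and let $C'$ be any component. The closure of $C+C'$ is irreducible, contains both $C$ and $C'$, and has dimension at most $\delta$. It therefore equals $C$. So $\Sigma=C$ is closed under addition. In characteristic zero the positive integer multiples of a vector are Zariski dense in its line, so $\Sigma$ is a subspace.
\end{proof}

\section{Construction of the Subspaces}\label{sec:constr}

We first find a long range of $\tau$ over which the cone for $\lambda=\one$ is a fixed linear space. The derivations annihilated by that space are the ones we want. Linearity of this cone alone does not bound the span of their iterates. For example, take $W$ spanned by $z_1^{i^2}z_2^i$ for $0\le i<\nu$, with $\partial_j=z_j\,\partial/\partial z_j$. Then $\partial_2^2\bm w=\partial_1\bm w$, so $\xi_2$ vanishes on the cone once $\tau\ge2$. Yet the vectors $\partial_2^i\bm w$ span $F^\nu$. The curvature appears only when $\partial_2$ has weight $1/2$. We must therefore lower the weights gradually and use the smallness of $W^2$ at every stage.

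\subsection{Choice of scale and frame}

Put $\Lambda=K^{16}$. We omit the subscript $\lambda$ when $\lambda=\one$, and we omit $W$ from the notation for cones. A change of frame by $g\in GL_D(F)$ leaves $E(c)$ unchanged and replaces $\Sigma(\tau)$ by $g\Sigma(\tau)$.

By \eqref{eq:axes} and Lemma~\ref{lem:stair}(b), the nonincreasing sequence $\dim\Sigma(\Lambda^{4j+1})$, $j\ge0$, takes values in $[0,\log_dK]$. Two consecutive terms among its first $\lfloor\log_2K\rfloor+2$ must agree. Thus there are integers $b$ and $\delta$ with
\begin{equation}\label{eq:scale}
\Lambda\le b\le\Lambda^{4\log_2K+1},\qquad \dim\Sigma(b)=\dim\Sigma(\Lambda^4b)=\delta\le\log_dK .
\end{equation}
If $\delta=D$, then $L=F$ proves Theorem~\ref{thm:field}. Assume from now on that $\delta<D$.

Start from the commuting frame of partial derivatives with respect to a transcendence basis. After a general change of frame with rational coefficients, the frame still commutes and $\Sigma(b)\cap\{\xi'=0\}=\{0\}$. Lemma~\ref{lem:mac} gives a staircase with $\ell_i\le Db+1$ for $i>\delta$. By Lemma~\ref{lem:linear}, $\Sigma(\Lambda^4b)$ is the graph of a linear map $\xi''=G\xi'$. The cone is invariant under $\operatorname{Gal}(\bar F/F)$, so $G$ has entries in $F$. Replace $\partial_i$ by $\partial_i-\sum_{j\le\delta}G_{ij}\partial_j$ for $i>\delta$, and fix this frame. Applying Lemma~\ref{lem:mac} again, and then \eqref{eq:long}, we have:
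\begin{enumerate}
\item[(F1)] The derivations $\partial_1,\dots,\partial_\delta$ commute.
\item[(F2)] $\Sigma(\Lambda^4b)=\{\xi''=0\}$.
\item[(F3)] Some staircase $B_0$ for $\one$ has $|\alpha''|\le Db$ at every point, and $\ell_i(B_0)>\Lambda^4b$ for $i\le\delta$.
\end{enumerate}

Let $P(u)=\binom{u+\delta}\delta$, the number of $\alpha'\in\N^\delta$ with $|\alpha'|\le u$. Since $2^\delta\le K$, integers $u\ge\delta$ satisfy
\begin{equation}\label{eq:P}
P(4u)\le K^2P(u),\qquad P(\Lambda u)\ge\Lambda^\delta P(u)/K .
\end{equation}
Let $e$ be the number of points of $B_0$ with $\alpha'=0$. From (F3) and Lemma~\ref{lem:stair}(c), with $Q=\{1,\dots,\delta\}$, we obtain for integers $u$
\begin{equation}\label{eq:growth}
h(u)\le eP(u)\quad(u\ge0),\qquad h(2u)\ge\frac{eP(u)}{2K^2}\quad(Db\le u\le\Lambda^4b/K^6).
\end{equation}

\subsection{Lowering the weights}\label{sec:walk}

Call a staircase \emph{thin} if $\ell_i\le\Lambda b$ for every $i>\delta$. The staircase $B_0$ is thin.

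\begin{prop}\label{prop:walk}
Let $\lambda^*$ be admissible. Suppose $\lambda^*_i=1$ for $i\le\delta$, and $\mu^*/2\le\lambda^*_i\le\mu^*$ for $i>\delta$, where $0<\mu^*<1$. Then every staircase of $W$ for $\lambda^*$ is thin, and $E_{\lambda^*}(c)\subset E(c+D\Lambda b)$ for all $c$.
\end{prop}

\begin{proof}
Put $\lambda(\theta)=(1-\theta)\one+\theta\lambda^*$ for rational $\theta\in[0,1]$. Every staircase lies in the finite set $\Delta=\{\alpha:|\alpha|<\nu\}$, and so depends only on the restriction of the order to $\Delta$. Choose rationals $0=\theta_0<\dots<\theta_J=1$ such that all comparisons of $\lambda(\theta)$-weights on $\Delta$ are constant on each open interval between them.

For $j\ge1$, fix a rational $\theta\in(\theta_{j-1},\theta_j)$, and let $B_j$ be the staircase for $\lambda(\theta)$ with ties broken lexicographically. Then $B_j$ is also a staircase for both $\lambda(\theta_{j-1})$ and $\lambda(\theta_j)$. Indeed, breaking ties at an endpoint first by $\lambda(\theta)$ and then lexicographically gives the same order on $\Delta$.

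Assume that $B_0,\dots,B_j$ are thin, and write $\lambda=\lambda(\theta_j)$. For $1\le i\le j$, the weight of a point of $B_i$ changes by at most $(\theta_i-\theta_{i-1})D\Lambda b$ between $\theta_{i-1}$ and $\theta_i$. Hence
\[
E_{\lambda(\theta_i)}(c)\subset E_{\lambda(\theta_{i-1})}\big(c+(\theta_i-\theta_{i-1})D\Lambda b\big).
\]
Combining these inclusions, and using $\lambda\le\one$, gives
\begin{equation}\label{eq:close}
E(c)\subset E_\lambda(c)\subset E(c+D\Lambda b).
\end{equation}
We show in two steps that \emph{every} staircase for $\lambda$ is thin. This includes $B_{j+1}$ when $j<J$, so the proposition follows by induction.

\medskip
\emph{Step 1: the cone $\Sigma_\lambda(\tau)$, with $\tau=\Lambda^2b$, contains $\{\xi''=0\}$.}
For $j=0$ this follows from (F2), so let $j\ge1$. Lemma~\ref{lem:linear}, applied with $B_j$, shows that $\Sigma_\lambda(\tau)$ has dimension at most $\delta$ and meets $\{\xi'=0\}$ only at the origin.

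Suppose its dimension is less than $\delta$. Its projection to the coordinates $\xi'$ is a proper subset invariant under scalar multiplication, so some line meets this projection only at the origin. Make that line the $\delta$th axis by a linear change of $\xi'$ over $\bar F$. This preserves the grading and the function $h_\lambda$, and Lemma~\ref{lem:mac} now applies with $q=\delta-1$. Take $u=D\tau$ and $T=2\Lambda$. Using \eqref{eq:close}, \eqref{eq:growth} and \eqref{eq:P},
\[
h_\lambda(2\Lambda u)\le(2\Lambda)^{\delta-1}h_\lambda(2u)\le K\Lambda^{\delta-1}h(4u)\le K^3\Lambda^{\delta-1}eP(u).
\]
On the other hand, $\Lambda u=D\Lambda^3b\le\Lambda^4b/K^6$, so
\[
h_\lambda(2\Lambda u)\ge h(2\Lambda u)\ge\frac{eP(\Lambda u)}{2K^2}\ge\frac{\Lambda^\delta eP(u)}{2K^3}.
\]
Together these give $\Lambda\le2K^6$, which is false.

Thus $\Sigma_\lambda(\tau)$ has dimension $\delta$, and it is a subspace by Lemma~\ref{lem:linear}. Being invariant under scaling, it is the direct sum of its parts of the various weights. The parts of weight less than $1$ lie in $\{\xi'=0\}$ and so vanish. Since $\lambda_i<1$ for all $i>\delta$, we conclude that $\Sigma_\lambda(\tau)=\{\xi''=0\}$.

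\medskip
\emph{Step 2: any staircase $B$ for $\lambda$ is thin.}
By Step 1 and \eqref{eq:long}, $\ell_i(B)>\Lambda^2b$ for $i\le\delta$. Let $f\ge1$ be the number of points of $B$ with $\alpha'=0$ and $|\alpha''|\le2Db$. We claim that
\begin{equation}\label{eq:generate}
h(c)\le fP(c+Db)\qquad\text{for all integers }c\ge0 .
\end{equation}
The weights $\lambda_i$ with $i>\delta$ lie in $[\mu/2,\mu]$, where $\mu=1-\theta_j+\theta_j\mu^*\le1$. By (F3), $E(c)$ is spanned by vectors $\partial^{(\alpha',0)}\partial^{(0,\alpha'')}\bm w$ with $|\alpha'|\le c$ and $|\alpha''|\le Db$. The vector $\partial^{(0,\alpha'')}\bm w$ is a combination of the $\partial^\gamma\bm w$ with $\gamma\in B$ and $\lambda\cdot\gamma\le\mu Db$. Such $\gamma$ have $|\gamma'|\le Db$ and $|\gamma''|\le2Db$, so there are at most $f$ possibilities for $\gamma''$. Now apply $\partial^{(\alpha',0)}$. By the Leibniz rule and (F1), the result is a combination of vectors $\partial^{(\beta',\gamma'')}\bm w$ with $|\beta'|\le c+Db$. This proves \eqref{eq:generate}. With $u=D\Lambda b$, it follows from \eqref{eq:close} and \eqref{eq:P} that
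\begin{equation}\label{eq:upper}
h_\lambda(2u)\le h(3u)\le fP(4u)\le K^2fP(u).
\end{equation}

Suppose that $p\ge1$ indices $i>\delta$ have $\ell_i(B)>\Lambda b$. Let $Q$ consist of these indices and $1,\dots,\delta$. Since $B$ is down-closed,
\[
f\le(2Db+1)^p|B_{Q^c}|\le(K^4b)^p|B_{Q^c}| .
\]
Apply Lemma~\ref{lem:stair}(c), taking $u_i=u$ for $i\le\delta$ and $u_i=K^{10}b$ for the other indices in $Q$. In the resulting product set, every coordinate of $\alpha''$ is at most $\Lambda b$. Its points with $|\alpha'|\le u$ therefore have weight at most $2u$. Counting them gives
\[
h_\lambda(2u)\ge P(u)\,(K^{10}b)^p\,\frac{|B_{Q^c}|}{2K^2}\ge\frac{K^{6p}}{2K^2}\,fP(u)\ge\frac{K^4}2\,fP(u).
\]
This contradicts \eqref{eq:upper}, since $K\ge2$.
\end{proof}

\subsection{Closure under brackets}

Very small weights on $\partial_{\delta+1},\dots,\partial_D$ are admissible only if the span $\mathcal F$ of these derivations is closed under brackets. We deduce this from Proposition~\ref{prop:walk}, using weights that are admissible for every frame.

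\begin{prop}\label{prop:bracket}
For all $i,j>\delta$ we have $[\partial_i,\partial_j]\in\mathcal F$.
\end{prop}

\begin{proof}
Fix $i>\delta$. Give $\partial_i$ weight $2/5$, give the other $\partial_j$ with $j>\delta$ weight $4/5$, and give the first $\delta$ derivations weight $1$. The weights of any two distinct frame elements sum to more than $1$, so this choice is admissible. Proposition~\ref{prop:walk} yields
\begin{equation}\label{eq:order}
\partial_i^{\,p}E(c)\subset E\big(c+\tfrac25p+D\Lambda b\big)\qquad\text{for all }i>\delta,\ p\ge0,\ c\ge0 .
\end{equation}

Now fix $i,j>\delta$, put $l=16D\Lambda b$, and write $\ad$ for the commutator with $\partial_i$. Consider the operator
\[
\Gamma=\ad^l(\partial_j^{\,l})=\sum_{p=0}^l(-1)^p\binom lp\partial_i^{\,l-p}\partial_j^{\,l}\partial_i^{\,p}.
\]
Three applications of \eqref{eq:order} give $\Gamma\bm w\in E(\tfrac45l+3D\Lambda b)=E(\tfrac{79}{80}l)$. By the Leibniz rule for $\ad$, we also have
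\[
\Gamma=\sum_{p_1+\dots+p_l=l}\frac{l!}{p_1!\cdots p_l!}\,\ad^{p_1}(\partial_j)\cdots\ad^{p_l}(\partial_j).
\]
Every factor here is a derivation. Replace each derivation $\sum g_q\partial_q$ by the linear form $\sum g_q\xi_q$, obtaining a form $\gamma=\sum\gamma_\alpha\xi^\alpha$ of degree $l$. The operators $\Gamma$ and $\sum\gamma_\alpha\partial^\alpha$ differ by terms of order less than $l$. Hence $\gamma\in I_\one(W)$. Since $l\le\Lambda^4b$, property (F2) shows that $\gamma$ vanishes on $\{\xi''=0\}$.

Every term with some $p_q=0$ contains the factor $\xi_j$, which vanishes on that space. The only other term is $l!\,\zeta^l$, where $\zeta$ is the linear form of $[\partial_i,\partial_j]$. So $\zeta$ vanishes on $\{\xi''=0\}$, which means that $[\partial_i,\partial_j]\in\mathcal F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Let $L$ be the field of elements annihilated by $\mathcal F$. The derivations of $F$ vanishing on $L$ form a space of dimension $\trdeg_LF$, and this space contains $\mathcal F$. Thus $\trdeg_\Bbbk L\le\delta\le\log_dK$.

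Take $\lambda_i=1$ for $i\le\delta$ and $\lambda_i=1/(2\nu)$ for $i>\delta$. This weight is admissible by Proposition~\ref{prop:bracket}. Let $B$ be one of its staircases, which is thin by Proposition~\ref{prop:walk}. The spans of the derivatives of $\bm w$ along $\mathcal F$ of order at most $p$ increase strictly with $p$ until they become stable under $\mathcal F$. They are therefore stable by $p=\nu-1$, and they lie in $E_\lambda(1/2)$. Points of $B$ of weight at most $1/2$ have $\alpha'=0$. By Lemmas~\ref{lem:wron} and \ref{lem:stair}(a),
\[
\dim_LLW\le h_\lambda(1/2)\le|B\cap[0,\Lambda b)^D|\le K^{3\lceil\log_2(\Lambda b)\rceil}.
\]
With $\kappa=\log_2K\ge1$, the choice \eqref{eq:scale} gives $\lceil\log_2(\Lambda b)\rceil\le16\kappa(4\kappa+2)+1\le97\kappa^2$. Hence $\dim_LLW\le r(K)$.
\end{proof}

\section{Case Study: Products of curves and subspaces}

The toy example generalizes to a family that tests the bounds in Theorem~\ref{thm:main}. Let $\bm z\in\R^a$, $\bm c\in\R^p$ and $t\ge1$. Let $V$ be parametrized by all nonconstant monomials $\bm z^\alpha$ and $c_j\bm z^\alpha$ with $\alpha\in\{0,\dots,t\}^a$. This is an irreducible variety of dimension $a+p$ that spans $\R^n$, where
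\[
n+1=(p+1)(t+1)^a,\qquad R_d(V)=\binom{p+d}d(dt+1)^a .
\]

\begin{prop}
For all integers $K\ge d\ge2$, Theorem~\ref{thm:main} becomes false if one requires $\dim Z<\lfloor\log_dK\rfloor$, whatever finite value replaces $r(K)$. For $d=2$, it also becomes false if $r(K)$ is replaced by an integer less than $2K-2-\log_2K$.
\end{prop}

\begin{proof}
For the first claim, take $p=0$, $a=\lfloor\log_dK\rfloor$, and $t$ larger than the proposed value of $r(K)$. Then $R_d(V)\le K(n+1)$, so $\mathcal A_0$ is a proper subspace and $V\setminus\mathcal A_0$ has dimension $a$. On any infinite subset of $V$, some $z_i$ takes $t+1$ distinct values. The corresponding points are affinely independent, by the Vandermonde determinant. So each subspace in the family meets $V$ in a finite set, and $\dim Z\ge a$.

For the second claim, take $a=0$ and $p=2K-2$. Then $V=\R^p$ and $R_2(V)=K(p+1)$. Again $\mathcal A_0$ is proper, so covering its complement requires $\dim Z+r(K)\ge p$.
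\end{proof}

The subspace $\mathcal A_0$ cannot be omitted either. In $\R^n$ with $n=p+p^2$, the union of a coordinate subspace $\R^p$ and the remaining unit vectors has $R_2\le2(n+1)$, although $p$ is arbitrarily large.

\section{Discussion}

Theorem~\ref{thm:main} is a necessary condition for low lifted rank, and so it answers only part of the characterization problem in \cite{OWNB}. It does not bound the degree of $Z$ or its number of components. In particular, it says nothing about a finite set of columns in isolation, and should be applied to the variety from which they are drawn. The subspaces have dimension below $n$ when $K\le\exp(c(\log n)^{1/3})$, for a small absolute constant $c$. The constant $300$ has not been optimized and is far too large for numerical use.

The main quantitative question left open is whether $r(K)$ can be replaced by $K^{O(1)}$, perhaps at the price of allowing $O(\log K)$ parameters. This would extend the theorem of \cite{GGMT} on subsets of $\mathbb Z^D$ to all varieties. Our proof loses one logarithmic factor in the exponent when choosing the scale \eqref{eq:scale}, and another in Lemma~\ref{lem:stair}(a). A version for data whose lifting is only approximately low-rank would also be valuable.

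\section{Conclusion}

We have shown that a real variety of lifted rank $R$ in degree $d\ge2$ lies, apart from one affine subspace of dimension less than $R/K$, in a family of subspaces of quasi-polynomial dimension in $K$ with at most $\log_dK$ parameters. The number of parameters is best possible. When the lifted rank is nearly linear in the dimension of the span, the two standard sources of low lifted rank, subspaces and a few nonlinear parameters, are therefore unavoidable.

\begin{thebibliography}{99}\small
\bibitem{AI} F.~Ambro and A.~Ito, Successive minima of line bundles, arXiv:1901.09341.
\bibitem{BCZ} C.~Bachoc, A.~Couvreur and G.~Z\'emor, Towards a function field version of Freiman's theorem, \emph{Algebr. Comb.} 1 (2018); arXiv:1709.00087.
\bibitem{Bi} Y.~Bilu, Structure of sets with small sumset, \emph{Ast\'erisque} 258 (1999).
\bibitem{CR} E.~Cand\`es and B.~Recht, Exact matrix completion via convex optimization, \emph{Found. Comput. Math.} 9 (2009).
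\bibitem{Ch} M.~Chardin, Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique, \emph{Bull. Soc. Math. France} 117 (1989).
\bibitem{CKM} S.~Collart, M.~Kalkbrener and D.~Mall, Converting bases with the Gr\"obner walk, \emph{J. Symbolic Comput.} 24 (1997).
\bibitem{CT} A.~Conca and M.~Tsakiris, A complex associated to a family of ideals and applications to subspace arrangements, arXiv:2610.13450.
\bibitem{CZ} A.~Couvreur and G.~Z\'emor, Freiman's $3k-4$ theorem for function fields, arXiv:2408.00183.
\bibitem{CLO} D.~Cox, J.~Little and D.~O'Shea, \emph{Ideals, Varieties, and Algorithms}, 4th ed., Springer, 2015.
\bibitem{De} H.~Derksen, Hilbert series of subspace arrangements, \emph{J. Pure Appl. Algebra} 209 (2007).
\bibitem{EKL} L.~Ein, O.~K\"uchle and R.~Lazarsfeld, Local positivity of ample line bundles, \emph{J. Differential Geom.} 42 (1995).
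\bibitem{FZU} J.~Fan, Y.~Zhang and M.~Udell, Polynomial matrix completion for missing data imputation and transductive learning, \emph{AAAI}, 2020; arXiv:1912.06989.
\bibitem{Fr} G.~Freiman, \emph{Foundations of a Structural Theory of Set Addition}, Amer. Math. Soc., 1973.
\bibitem{Ga} O.~Gabber, The integrability of the characteristic variety, \emph{Amer. J. Math.} 103 (1981).
\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao, On a conjecture of Marton, \emph{Ann. of Math.} 201 (2025).
\bibitem{GT} B.~Green and T.~Tao, Compressions, convex geometry and the Freiman--Bilu theorem, \emph{Q. J. Math.} 57 (2006).
\bibitem{HK} J.-M.~Hwang and J.~Keum, Seshadri-exceptional foliations, \emph{Math. Ann.} 325 (2003).
\bibitem{KK} K.~Kaveh and A.~Khovanskii, Newton--Okounkov bodies, semigroups of integral points, graded algebras and intersection theory, \emph{Ann. of Math.} 176 (2012).
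\bibitem{Le} C.~Lecouvey, Pl\"unnecke and Kneser type theorems for dimension estimates, \emph{Combinatorica} 34 (2014).
\bibitem{LADMC} G.~Ongie, D.~Pimentel-Alarc\'on, L.~Balzano, R.~Willett and R.~Nowak, Tensor methods for nonlinear matrix completion, \emph{SIAM J. Math. Data Sci.} 3 (2021); arXiv:1804.10266.
\bibitem{OWNB} G.~Ongie, R.~Willett, R.~Nowak and L.~Balzano, Algebraic variety models for high-rank matrix completion, \emph{ICML}, 2017; arXiv:1703.09631.
\bibitem{Pe} G.~Petridis, New proofs of Pl\"unnecke-type estimates for product sets in groups, \emph{Combinatorica} 32 (2012).
\bibitem{Ph} P.~Philippon, Lemmes de z\'eros dans les groupes alg\'ebriques commutatifs, \emph{Bull. Soc. Math. France} 114 (1986).
\bibitem{TW} N.~Tan{\i}sal{\i} and M.~Wessel, High dimensional Riemann--Roch spaces in linear spaces with small squares, arXiv:2609.06822.
\bibitem{Zak} F.~L.~Zak, Projective invariants of quadratic embeddings, \emph{Math. Ann.} 313 (1999).
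\end{thebibliography}

\end{document}
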